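# The Exact Sum Rate of Semantic-Aware Multi-Terminal Coding for Gaussian Mixtures below a Semantic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semantic-aware multi-terminal problem of Shi et al. In it, $L$ agents separately encode observations of a label $S\in\{1,\dots,M\}$ in Gaussian noise. The decoder must recover the label with logarithmic loss $D_S$ and observation $i$ with mean square error $D_i$. For independent noises of variances $\sigma_i^2$, we prove that the minimum sum rate equals the Berger–Tung rate for all $L$, $M$ and $D_i$, whenever $D_S$ lies between the Bayes loss and a threshold. If also $D_i\le\sigma_i^2$, we locate the threshold within $15\eta^2$, where $\eta=\frac{(M-1)^2}{4}\sum_iD_i/\sigma_i^4$. Beyond it, the semantic constraint affects the rate by at most $15\eta^2$, and the Berger–Tung rate is within $15\eta^3$ nats of optimal. For an arbitrary positive definite noise covariance, we give an explicit formula for the sum rate, up to a vanishing term, when the excess semantic loss and the mean square errors tend to zero proportionally. Finally, for independent noises, a sufficiently strict semantic constraint makes all observation constraints inactive.

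**Index Terms.** Semantic information, multi-terminal source coding, CEO problem, logarithmic loss, Gaussian mixture.

## I. Introduction

A receiver of sensor data often needs both the data and the class of the event that produced it. Liu et al. [2] modeled this requirement for one encoder through a hidden source with its own fidelity criterion. Shi et al. [1] extended the model to separate encoders, with a finite label under logarithmic loss and Gaussian mixture observations under mean square error (MSE). Their main result [1, Thm. 2] is a lower bound on the sum rate, obtained from Fano's inequality. It has no matching achievability result, and it remains bounded as the semantic loss approaches its minimum.

Each half of this problem has been studied separately. For the label alone, Courtade and Weissman [3] proved that Berger–Tung coding [4], [5] is optimal for the CEO problem under logarithmic loss. Their proof of tightness discards descriptions in order to trade rate for loss, which may violate an MSE constraint.

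For the observations alone, Zamir and Berger [6] showed that the Shannon lower bound is asymptotically tight at high resolution. Exact low-distortion results are known for jointly Gaussian sources [7]. Recently, Chen, Sun and Xu [8] obtained one for two finite-alphabet sources with full support, by showing that the Wagner–Anantharam outer bound [9] is tight. For one encoder, Wang and Gündüz [10] show that Gaussian mixtures meet the Shannon lower bound on an interval of distortions. None of these results determines the sum rate when a semantic constraint and observation constraints bind together. That case is our subject, and our contributions are as follows.

a) For independent noises, we determine the sum rate exactly up to a threshold on $D_S$ (Theorem 2). At high resolution, the threshold covers the range in which the semantic constraint matters, up to a second-order term. Beyond it, for $D_i\le\sigma_i^2$, we bound the gap between our inner and outer bounds by $15\eta^3$. The tool for the last step is a converse valid for every noise covariance (Theorem 1).

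b) For independent noises, we show that accurate semantic recovery makes the observation constraints inactive (Corollary 1). The outer bound of [1] has the opposite property [1, Cor. 2].

c) For every noise covariance, we evaluate the sum rate when the excess semantic loss and the MSEs vanish proportionally (Theorem 3). It is attained by test channels whose noise variance depends on the local observation.

Section II describes the model, and Section III gives single-letter bounds. Section IV contains the exact characterization, and Section V the explicit formula and its coding scheme. Section VI concludes. The longer proofs are in the appendices.

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $\mathrm{mmse}(A|B)=\mathbb E\,\mathrm{Var}(A|B)$, and $\mathbf 1$ for the all-one vector.

## II. Problem Formulation

### A. System Model

Let $L\ge1$ and $M\ge2$, and let $P\{S=s\}=\omega_s>0$ for $s=1,\dots,M$. The observations are
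$$
X=(X_1,\dots,X_L)^T=S\mathbf 1+N,\qquad N\sim\mathcal N(0,\mathbf K),\quad \mathbf K\succ0,
$$
with $N$ independent of $S$. The pairs $(S,X)$ are i.i.d. over time. Agent $i$ maps a block $X_i^k$ to a message $C_i$ in a finite set $\mathcal C_i$, and the sum rate is $\frac1k\sum_i\log|\mathcal C_i|$. From $C=(C_1,\dots,C_L)$, the decoder produces distributions $\hat S_j$ on the labels and real numbers $\hat X_{i,j}$.

**Definition 1.** For $D_S>H(S|X)$ and $D=(D_1,\dots,D_L)\in(0,\infty]^L$, let $R(D_S,D)$ be the infimum of the sum rates of codes, of any block length, such that
$$
\frac1k\sum_{j=1}^k\mathbb E\log\frac1{\hat S_j(S_j)}\le D_S,\qquad \frac1k\sum_{j=1}^k\mathbb E(X_{i,j}-\hat X_{i,j})^2\le D_i\quad(1\le i\le L).
$$

### B. The Posterior of the Label

Put $a=\mathbf K^{-1}\mathbf 1$, $T=a^TX$ and $\Lambda(t)=\log\sum_s\omega_se^{st-s^2\mathbf 1^Ta/2}$. The density of $X$, and the posterior of $S$ when $T=t$, are
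$$
p(x)=\mathcal N(x;0,\mathbf K)\,e^{\Lambda(a^Tx)},\qquad P_t(s)=\omega_se^{st-s^2\mathbf 1^Ta/2-\Lambda(t)}. \tag{1}
$$
The posterior mean is $m=\Lambda'$ and the posterior variance is $V=\Lambda''$. Set $b=(M-1)^2/4$. Then $|s-m(t)|\le2\sqrt b$, and $V'$, $V''$ are the third and fourth cumulants of $P_t$. Hence
$$
0<V\le b,\qquad |V'|\le2\sqrt b\,V,\qquad |V''|\le4b^2,\qquad |\partial_t\log P_t(s)|\le2\sqrt b. \tag{2}
$$
Differentiating in $t$ also gives
$$
\mathrm{KL}(P_t\|P_{t'})=\int_0^{t-t'}y\,V(t'+y)\,dy\le\tfrac b2(t-t')^2. \tag{3}
$$

## III. Single-Letter Bounds on the Sum Rate

**Definition 2.** A *test channel* is a tuple $U=(Q,U_1,\dots,U_L)$, on standard Borel alphabets, with joint law $P(s,x)P(q)\prod_iP(u_i|x_i,q)$. Its *excess loss* is
$$
\varepsilon(U)=H(S|U)-H(S|X)=I(S;X|U).
$$
The Berger–Tung sum rate is
$$
R_{\rm in}(D_S,D)=\inf\{I(X;U):\ H(S|U)\le D_S,\ \mathrm{mmse}(X_i|U)\le D_i\text{ for all }i\}.
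$$

Adding sufficiently weak independent Gaussian noises to the $X_i$ shows that $R_{\rm in}$ is finite. It is nonincreasing, and it is convex by time sharing. It is therefore continuous on its domain.

**Proposition 1** ([4], [5]). $R(D_S,D)\le R_{\rm in}(D_S,D)$.

*Proof.* See Appendix A, which reduces the statement to finite alphabets.

For finite $D_i$, write $\mathbf D=\mathrm{diag}(D_1,\dots,D_L)$. The Shannon lower bound states that $R$ and $R_{\rm in}$ are both at least
$$
R_{\rm SLB}(D)=h(X)-\tfrac12\sum_i\log(2\pi eD_i). \tag{4}
$$
Our first result says that any code can save only a fraction of the difference $R_{\rm in}-R_{\rm SLB}$.

**Theorem 1.** Let $\mathbf K\succ0$ be arbitrary, let all $D_i$ be finite, and let $\mathbf\Sigma$ be a diagonal matrix with $0\prec\mathbf\Sigma\preceq\mathbf K$. Define
$$
\eta_{\mathbf\Sigma}=\lambda_{\max}\Big(\mathbf D^{1/2}\big(\mathbf\Sigma^{-1}-\mathbf K^{-1}+b\,aa^T\big)\mathbf D^{1/2}\Big).
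$$
For every $D_S>H(S|X)$,
$$
R(D_S,D)\ge R_{\rm in}(D_S,D)-\eta_{\mathbf\Sigma}\big(R_{\rm in}(D_S,D)-R_{\rm SLB}(D)\big). \tag{5}
$$

*Proof.* See Appendix B.

The proof uses the remote source construction of [9] and bounds its loss with Talagrand's inequality [11]. That inequality has served in other network converses [12], and strong data processing was applied to multi-terminal coding in [13].

## IV. Fundamental Limits with Independent Noises

Throughout this section, $\mathbf K=\mathrm{diag}(\sigma_1^2,\dots,\sigma_L^2)$, so that $a_i=\sigma_i^{-2}$. This is the conditionally independent case on which the single-letter bounds of [1] are built.

### A. The Existing Bound

For $D_i\le\sigma_i^2$, the bound of [1, Thm. 2] reads, in nats,
$$
R^{\rm C}_{\rm out}=\min_{\mathbf\Gamma}\Big\{H(S)-\min\{D_S,\ \log2+p_e(\mathbf\Gamma)\log(M-1)\}+\tfrac12\log\frac{\det\mathbf K}{\det\mathbf\Gamma}\Big\}.
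$$
The minimum is over $0\preceq\mathbf\Gamma\preceq\mathbf K$ with $\Gamma_{ii}\le D_i$. The function $p_e$ defined there is at least $P\{|\frac1L\sum_iX_i-S|\ge\frac12\}$.

**Proposition 2.** For diagonal $\mathbf K$, $D_i\le\sigma_i^2$ and $D_S>H(S|X)$, we have $R^{\rm C}_{\rm out}\le R_{\rm SLB}$.

*Proof.* Apply Fano's inequality to the detector that rounds $\frac1L\sum_iX_i$. It shows that the inner minimum is at least $H(S|X)$. Now take $\mathbf\Gamma=\mathbf D$ and use $h(X)=I(S;X)+\frac12\log\det(2\pi e\mathbf K)$. ∎

### B. Exact Characterization

We first show that separate agents cannot describe the label well without describing their observations. For $\epsilon\ge0$, let
$$
\Omega(\epsilon)=\inf_{r>0}\Big(\frac{\sqrt{2b\epsilon}\;e^{2\sqrt b\,r}}{V(0)}+\big\|(|T|-r)_+\big\|_{L^2}\Big)^2.
$$
This function is nondecreasing, and $\Omega(\epsilon)\to\Omega(0)=0$ as $\epsilon\downarrow0$.

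**Lemma 1.** For diagonal $\mathbf K$, every test channel satisfies $\sum_ia_i^2\,\mathrm{mmse}(X_i|U)\le\Omega(\varepsilon(U))$.

*Proof.* See Appendix C.

Fix $D$, and consider the convex function
$$
\mathcal L(d)=R_{\rm in}(d,D)+d,\qquad d>H(S|X).
$$
By Lemma 1 and (4), $\mathcal L(d)\to\infty$ as $d\downarrow H(S|X)$. The same holds as $d\to\infty$.

**Definition 3.** The *semantic threshold* $D_S^\circ=D_S^\circ(D)$ is the largest minimizer of $\mathcal L$. In particular, $D_S^\circ>H(S|X)$.

**Theorem 2.** Let $\mathbf K$ be diagonal.

1. For every $D\in(0,\infty]^L$,
$$
R(D_S,D)=R_{\rm in}(D_S,D)\qquad\text{whenever }H(S|X)<D_S\le D_S^\circ. \tag{6}
$$

2. Suppose that $0<D_i\le\sigma_i^2$ for all $i$, and put
$$
\theta=\sum_i\frac{D_i}{\sigma_i^4},\qquad \eta=b\theta,\qquad \epsilon_0=\tfrac12\theta\,\mathrm{mmse}(S|X).
$$
Then
$$
\big|D_S^\circ-H(S|X)-\epsilon_0\big|\le15\eta^2. \tag{7}
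$$
Moreover, for every $D_S\ge D_S^\circ$,
$$
R_{\rm SLB}\le R\le R_{\rm in}\le R_{\rm SLB}+\min\{\eta/2,\ 15\eta^2\}, \tag{8}
$$
$$
0\le R_{\rm in}-R\le\min\{\eta^2/2,\ 15\eta^3\}. \tag{9}
$$

*Proof.* See Appendix D.

Part 1 says that Berger–Tung coding is optimal as long as one nat of semantic loss is worth at least one nat of rate. Part 2 shows that little lies outside this range when $\eta$ is small: past the threshold, removing the semantic constraint altogether saves at most $15\eta^2$. The numerical constants do not depend on $L$, $M$ or the label distribution.

**Remark 1.** If every $D_i=\infty$, then $\mathcal L(d)\ge H(S)=\mathcal L(H(S))$, because $I(X;U)\ge I(S;U)$. Thus $D_S^\circ=H(S)$, and (6) reduces to the CEO sum rate of [3].

**Example 1.** Take the source of [1, Ex. 1], with $M=3$ and $\mathbf K=\mathrm{diag}(0.75,0.5)$, and let $D_1=D_2=0.02$. Then $\eta<0.1156$. The rate $R_{\rm in}$ is exact up to $D_S^\circ$, and it is within $0.01$ bit of $R$ for every larger $D_S$.

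### C. Activeness of the Constraints

It is shown in [1, Cor. 2] that the observation constraints of $R^{\rm C}_{\rm out}$ remain active however small $D_S$ is. The sum rate itself behaves differently.

**Corollary 1.** Let $\mathbf K$ be diagonal and $H(S|X)<D_S\le H(S)$. If $\Omega(D_S-H(S|X))\le\min_ia_i^2D_i$, then $R(D_S,D)=R(D_S,\infty)$. For each $D$, this condition holds for all $D_S$ close enough to $H(S|X)$.

*Proof.* Proposition 1, Lemma 1 and Remark 1 give, in this order,
$$
R(D_S,D)\le R_{\rm in}(D_S,D)=R_{\rm in}(D_S,\infty)=R(D_S,\infty).
$$
The reverse inequality is immediate. ∎

## V. An Explicit Formula and a Coding Scheme at High Resolution

### A. The Formula

We return to an arbitrary $\mathbf K\succ0$. The sensitivity of the label to the $i$-th observation, as seen by agent $i$, is
$$
v_i(x_i)=\tfrac12a_i^2\,\mathbb E[\mathrm{Var}(S|X)\mid X_i=x_i].
$$
For $\epsilon>0$, define
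$$
F(\epsilon,D)=\sup_{\lambda,\mu_1,\dots,\mu_L\ge0}\Big\{\tfrac12\sum_i\mathbb E\log\frac{\mu_i+\lambda v_i(X_i)}{\pi}-\lambda\epsilon-\sum_i\mu_iD_i\Big\}, \tag{10}
$$
where $\mu_i=0$ and $\mu_iD_i=0$ if $D_i=\infty$. This is a concave maximization in at most $L+1$ real variables.

**Theorem 3.** Fix $\epsilon>0$ and $D\in(0,\infty]^L$. Assume that all $D_i$ are finite or that $\mathbf K$ is diagonal. Then, as $\xi\downarrow0$,
$$
R\big(H(S|X)+\xi\epsilon,\ \xi D\big)=h(X)+\frac L2\log\frac1\xi+F(\epsilon,D)+o(1). \tag{11}
$$

*Proof.* See Appendix E.

High-resolution formulas in terms of a local sensitivity go back to Linder and Zamir [14]. Conditioning the sensitivity on what the encoder sees is an idea from the side-information problem of Linder, Zamir and Zeger [15].

**Corollary 2.** Let all $D_i$ be finite, and let all $a_i\ne0$.

a) If $\epsilon\ge\sum_iD_i\,\mathbb Ev_i(X_i)$, then $F=-\frac12\sum_i\log(2\pi eD_i)$.

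b) If $\epsilon\le\min_iLD_i/\mathbb E[1/v_i(X_i)]$, then $F=\frac12\sum_i\mathbb E\log\frac{Lv_i(X_i)}{2\pi e\epsilon}$.

c) For all other $\epsilon$, $F$ strictly exceeds both expressions.

*Proof.* On the face $\lambda=0$, the maximizer in (10) is $\mu_i=1/(2D_i)$. The derivative in $\lambda$ at this point is $\sum_iD_i\mathbb Ev_i-\epsilon$. On the face $\mu=0$, the maximizer is $\lambda=L/(2\epsilon)$. The derivative in $\mu_i$ at this point is $\frac\epsilon L\mathbb E[1/v_i]-D_i$, which is finite by (2) and Jensen's inequality. Concavity gives all three claims. ∎

For diagonal $\mathbf K$, each $v_i$ is positive and vanishes at infinity, so $\mathbb E[1/v_i]>1/\mathbb Ev_i$. Case c) is then a nonempty interval. By (7) and (11), each of its points, scaled by a small enough $\xi$, lies in the exact range (6) with both kinds of constraint active.

Corollary 1 and Theorem 3 also show that, for diagonal $\mathbf K$ and any fixed $D$,
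$$
R\big(H(S|X)+\epsilon,\ D\big)=h(X)+\frac12\sum_i\mathbb E\log\frac{Lv_i(X_i)}{2\pi e\epsilon}+o(1),\qquad\epsilon\downarrow0.
$$
By Proposition 2, the gap between $R$ and the bound of [1] therefore grows like $\frac L2\log\frac1\epsilon$.

### B. The Coding Scheme

The rate (11) is attained by quantization and binning with the test channels
$$
U_i=X_i+\sqrt{\xi\,\Delta_i(X_i)}\;G_i, \tag{12}
$$
where the $G_i$ are independent standard normal variables. The profile $\Delta_i$ is a bounded approximation of $1/(2\mu_i+2\lambda v_i)$. No agent detects the label. Each agent instead quantizes more finely where its own observation suggests that the label is uncertain.

## VI. Conclusion

For independent noises, we have determined the semantic-aware sum rate exactly below a semantic threshold. Above the threshold, for $D_i\le\sigma_i^2$, we have determined it within $15\eta^3$. For arbitrary noise covariance, we have found its explicit form when the excess loss and the MSEs vanish proportionally. We have not proved that $R=R_{\rm in}$ above the threshold, nor at fixed distortions with correlated noises. In those cases our results bound the gap.

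## Appendix A: Proof of Proposition 1

By continuity of $R_{\rm in}$, it suffices to treat a test channel of finite rate that meets the constraints strictly. Its rate and distortions are averages over $Q$, so Carathéodory's theorem lets us take $Q$ finite. Next, quantize each $U_i$ finely. This does not increase the rate, and it preserves the strict constraints by martingale convergence. Use the posterior of $S$ and the conditional means of the $X_i$ as reproductions. They take finitely many values, and the posteriors are strictly positive.

Now average $P(u_i|x_i,q)$ over the cells of a finite partition of the $x_i$-axis. As the partitions are refined, these kernels converge almost surely, so the rate and the distortions converge by dominated convergence.

The finite-alphabet Berger–Tung theorem says that a test channel with given reproduction functions achieves its distortions, within any positive tolerance, at any sum rate above $I(X;U)$. Apply it to the cell indices, replacing each distortion by its conditional expectation given those indices. ∎

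## Appendix B: Proof of Theorem 1

Write $X=Y+N'$ and $Y=S\mathbf 1+N''$. Here $N'\sim\mathcal N(0,\mathbf\Sigma)$, $N''\sim\mathcal N(0,\mathbf K-\mathbf\Sigma)$ and $S$ are independent. The following lemma is the sum-rate bound of [9] in the form we need.

**Lemma 2.** Suppose that a code of sum rate $r$ meets $(D_S,D)$. Then there are a test channel $U$ with $I(X;U)<\infty$ and $(S,Y)-X-U$, and a function $Z$ of $U$, such that
$$
H(S|Z)\le D_S,\qquad \mathrm{mmse}(X_i|Z)\le D_i,\qquad r\ge I(X;U)-I(Y;U|Z). \tag{13}
$$

*Proof.* Let $\tau$ be an independent uniform time index, and let $(S,Y,X)$ denote the source at time $\tau$. Set
$$
Q=(\tau,(Y_j)_{j\ne\tau}),\qquad U_i=C_i,\qquad Z=(\tau,C).
$$
Then $Q$ is independent of $(S,Y,X)$. Given $(Q,S,Y,X)$, the blocks $(X_{i,j})_{j\ne\tau}$ are independent across $i$, with laws that depend only on $Q$. Hence $U$ is a test channel, the Markov chain holds, and $I(X;U)\le H(C)$. The distortion bounds hold because the reproductions at time $\tau$ are functions of $Z$.

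The $Y_j$ are independent, and the source vectors at different times are independent given $Y^k$. Therefore
$$
r\ge\tfrac1k\big[I(Y^k;C)+I(X^k;C|Y^k)\big]\ge I(Y;Z)+I(X;U|Y).
$$
Finally, $I(X;U)=I(Y;Z)+I(Y;U|Z)+I(X;U|Y)$. ∎

We use Talagrand's inequality [11] in this form: any law $\nu$ and $\gamma=\mathcal N(z,\mathbf D)$ have a coupling $(X,X')$ with
$$
\mathbb E\,(X-X')^T\mathbf D^{-1}(X-X')\le2\,\mathrm{KL}(\nu\|\gamma). \tag{14}
$$
In one dimension the quantile coupling has this property.

The laws $W_x=P_{Y|X=x}$ form an exponential family in $x$, with log-partition function $\Psi(x)=\log p(x)+\frac12x^T\mathbf\Sigma^{-1}x$. By (1) and (2),
$$
\nabla^2\Psi=\mathbf\Sigma^{-1}-\mathbf K^{-1}+V(a^Tx)\,aa^T\preceq\eta_{\mathbf\Sigma}\mathbf D^{-1}.
$$
Thus $\mathrm{KL}(W_x\|W_{x'})\le\frac12\eta_{\mathbf\Sigma}(x-x')^T\mathbf D^{-1}(x-x')$. Write $\nu W=\int W_x\,\nu(dx)$. Joint convexity of relative entropy and (14) give
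$$
\mathrm{KL}(\nu W\|\gamma W)\le\eta_{\mathbf\Sigma}\,\mathrm{KL}(\nu\|\gamma). \tag{15}
$$

Let $\hat X$ be any function of $U$ with $\mathbb E(X_i-\hat X_i)^2\le D_i$ for all $i$. Expanding the Gaussian density gives
$$
\mathbb E\,\mathrm{KL}\big(P_{X|U}\|\mathcal N(\hat X,\mathbf D)\big)\le-h(X|U)+\tfrac12\sum_i\log(2\pi eD_i)=I(X;U)-R_{\rm SLB}. \tag{16}
$$
Take $\hat X=\mathbb E[X|Z]$ and $\gamma_Z=\mathcal N(\hat X,\mathbf D)$. The law $\gamma_ZW$ depends only on $Z$, and $P_{Y|U}=P_{X|U}W$. Hence (15) and (16) yield
$$
I(Y;U|Z)\le\mathbb E\,\mathrm{KL}(P_{Y|U}\|\gamma_ZW)\le\eta_{\mathbf\Sigma}\big(I(X;U)-R_{\rm SLB}\big).
$$
By (13), $r\ge(1-\eta_{\mathbf\Sigma})I(X;U)+\eta_{\mathbf\Sigma}R_{\rm SLB}$. Since $U$ is feasible for $R_{\rm in}$, this proves (5) when $\eta_{\mathbf\Sigma}\le1$. When $\eta_{\mathbf\Sigma}>1$, (5) follows from $R\ge R_{\rm SLB}$. ∎

## Appendix C: Proof of Lemma 1

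Given $U$ and $S=s$, the $X_i$ are independent. The law of $X_i$ is then proportional to $e^{sa_ix_i}\nu_i(dx_i)$, for a measure $\nu_i$ that does not depend on $s$. So each $\mathbb E[X_i|U,S=s]$ is nondecreasing in $s$. Two nondecreasing functions of one variable have nonnegative covariance, and therefore $\mathrm{Cov}(X_i,X_l|U)\ge0$ for $i\ne l$. Since every $a_i>0$,
$$
\sum_ia_i^2\,\mathrm{mmse}(X_i|U)\le\mathrm{mmse}(T|U).
$$

We have $\varepsilon(U)=\mathbb E\,\mathrm{KL}(P_T\|P_{S|U})$, so Pinsker's inequality gives
$$
\mathbb E\big(m(T)-\mathbb E[S|U]\big)^2\le2b\,\varepsilon(U).
$$
Let $g$ be the inverse of $m$ on $[m(-r),m(r)]$, extended by constants. By (2), its Lipschitz constant is at most $e^{2\sqrt b\,r}/V(0)$. Also $|T-g(m(T))|=(|T|-r)_+$. Estimating $T$ by $g(\mathbb E[S|U])$ and applying the triangle inequality in $L^2$ gives $\mathrm{mmse}(T|U)\le\Omega(\varepsilon(U))$. ∎

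## Appendix D: Proof of Theorem 2

### 1) The exact range

Use Lemma 2 with $\mathbf\Sigma=\mathbf K$, so that $Y=S\mathbf 1$. Put $d=H(S|U)\le D_S$. We have $d>H(S|X)$, since otherwise Lemma 1 would force $I(X;U)=\infty$. Also $I(Y;U|Z)=H(S|Z)-d\le D_S-d$. Hence
$$
r\ge I(X;U)+d-D_S\ge\mathcal L(d)-D_S. \tag{17}
$$
The first inequality is the sum-rate converse of [3]. The second uses the fact that the same $U$ also meets the MSE constraints.

By convexity, $\mathcal L$ is nonincreasing up to $D_S^\circ$. If $D_S\le D_S^\circ$, then $\mathcal L(d)\ge\mathcal L(D_S)$, and (17) gives $r\ge R_{\rm in}(D_S,D)$. With Proposition 1, this proves (6).

For part 2, write
$$
\epsilon^\circ=D_S^\circ-H(S|X)>0,\qquad \rho^\circ=R_{\rm in}(D_S^\circ,D)-R_{\rm SLB}\ge0.
$$

### 2) An upper bound on $\rho^\circ+\epsilon^\circ$

Set
$$
\bar v=\min\{b,\ \mathbb EV(T)+b^2\theta\},\qquad \gamma_i=\frac{D_i}{1+a_i^2D_i\bar v}<\sigma_i^2.
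$$
Let $U_i$ be $X_i$ plus independent Gaussian noise of variance $n_i$, where $1/\gamma_i=a_i+1/n_i$. Given $(U,S)$, the $X_i$ are independent Gaussians with variances $\gamma_i$ and means $\gamma_i(a_iS+U_i/n_i)$. Therefore
$$
\mathrm{mmse}(X_i|U)=\gamma_i+a_i^2\gamma_i^2\,\mathrm{mmse}(S|U).
$$

As an observation of $S$, the vector $X$ is equivalent to a scalar Gaussian channel with signal-to-noise ratio $\sum_ia_i$. For $U$ the ratio is
$$
\sum_i(\sigma_i^2+n_i)^{-1}=\sum_ia_i-\sum_ia_i^2\gamma_i\ge\sum_ia_i-\theta.
$$
The derivative of the minimum MSE in this ratio is minus the expected square of the posterior variance [16], so it is at least $-b^2$. Consequently $\mathrm{mmse}(S|U)\le\bar v$, and $\mathrm{mmse}(X_i|U)\le D_i$. Furthermore,
$$
I(X;U)+\varepsilon(U)=h(X)-h(X|U,S)=R_{\rm SLB}+\tfrac12\sum_i\log\frac{D_i}{\gamma_i}\le R_{\rm SLB}+\tfrac12\theta\bar v.
$$
Since $D_S^\circ$ minimizes $\mathcal L$,
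$$
\rho^\circ+\epsilon^\circ\le\min\{\eta/2,\ \epsilon_0+\eta^2/2\}. \tag{18}
$$

### 3) A lower bound on the excess loss

**Lemma 3.** Let $U$ be a test channel with $\mathrm{mmse}(X_i|U)\le D_i$ for all $i$, and with $\rho=I(X;U)-R_{\rm SLB}<\infty$. Then
$$
\varepsilon(U)\ge\epsilon_0-(\eta+\eta^{3/2})\sqrt{2\rho}-3\eta\rho-6\eta^2. \tag{19}
$$

*Proof.* Let $\hat T=\mathbb E[T|U]$. By (16) and data processing, $\mathbb E\,\mathrm{KL}(P_{T|U}\|\mathcal N(\hat T,\theta))\le\rho$. Apply (14) conditionally on $U$, using the quantile coupling. This gives $T'=\hat T+\sqrt\theta\,G$, with $G$ standard normal and independent of $U$, such that
$$
\mathbb E(T-T')^2\le2\theta\rho.
$$
We bound the two terms in the identity
$$
\varepsilon(U)=\mathbb E\,\mathrm{KL}(P_T\|P_{\hat T})-\mathbb E\,\mathrm{KL}(P_{S|U}\|P_{\hat T}). \tag{20}
$$

*First term.* By (3), replacing $T$ by $T'$ changes the integrand by at most $b\big(|T'-\hat T||T-T'|+\frac12(T-T')^2\big)$. The expectation of this quantity is at most $\eta\sqrt{2\rho}+\eta\rho$.

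Next expand $V$ to first order in (3). The odd term has mean zero, and $|V''|\le4b^2$, so
$$
\mathbb E\,\mathrm{KL}(P_{T'}\|P_{\hat T})\ge\tfrac12\theta\,\mathbb EV(\hat T)-\tfrac32\eta^2.
$$
By (2) again,
$$
\mathbb EV(\hat T)\ge\mathbb EV(T')-2b^2\theta\ge\mathbb EV(T)-2b^{3/2}\sqrt{2\theta\rho}-2b^2\theta.
$$
The first term of (20) is therefore at least
$$
\epsilon_0-(\eta+\eta^{3/2})\sqrt{2\rho}-\eta\rho-\tfrac52\eta^2.
$$

*Second term.* Put $q=\mathbb E[P_{T'}|U]$. Convexity and (3) give $\mathbb E\,\mathrm{KL}(P_{S|U}\|q)\le\eta\rho$. We also have
$$
P_{\hat T+y}(s)/P_{\hat T}(s)=\exp\{(s-m(\hat T))y-B(y)\},\qquad 0\le B(y)\le by^2/2.
$$
Average over $y=\sqrt\theta\,G$. Jensen's inequality and the Gaussian moment generating function show that $\ell=\log(q/P_{\hat T})$ lies in $[-\eta/2,\,2\eta]$. Moreover, $\sum_sP_{\hat T}(s)\ell(s)\le0$.

Write $A=\mathrm{KL}(P_{S|U}\|P_{\hat T})$. By Pinsker's inequality,
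$$
A-\mathrm{KL}(P_{S|U}\|q)=\sum_sP_{S|U}(s)\ell(s)\le\tfrac52\eta\sqrt{A/2}\le\tfrac12A+\tfrac{25}{16}\eta^2.
$$
Hence $\mathbb EA\le2\eta\rho+\frac{25}8\eta^2$. Substituting both estimates into (20) proves (19). ∎

### 4) Completion of the proof

Apply Lemma 3 to feasible test channels whose rates approach $R_{\rm in}(D_S^\circ,D)$. In the limit, (19) holds with $\epsilon^\circ$ and $\rho^\circ$ in place of $\varepsilon(U)$ and $\rho$.

Suppose that $\eta\le1/30$, and put $y=\sqrt{\rho^\circ}/\eta$. Combining (18) and (19) gives
$$
0.9y^2\le1.68y+6.5,
$$
so $y^2\le15$. Substituting back into (19),
$$
\epsilon^\circ\ge\epsilon_0-(1.68\sqrt{15}+1.5+6)\eta^2\ge\epsilon_0-15\eta^2.
$$

If $\eta>1/30$, the same two conclusions follow from $\rho^\circ\le\eta/2\le15\eta^2$ and $\epsilon_0\le\eta/2\le15\eta^2$.

Together with (18), this proves (7) and shows that $\rho^\circ\le\min\{\eta/2,15\eta^2\}$. Monotonicity of $R_{\rm in}$ gives (8). Finally, $\eta_{\mathbf K}=b\theta=\eta$, so (9) follows from (8) and Theorem 1. ∎

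## Appendix E: Proof of Theorem 3

### 1) A dual form of $F$

We have
$$
F(\epsilon,D)=\inf\Big\{-\tfrac12\sum_i\mathbb E\log\big(2\pi e\Delta_i(X_i)\big):\ \mathbb E\Delta_i\le D_i,\ \sum_i\mathbb E[v_i\Delta_i]\le\epsilon\Big\}, \tag{21}
$$
where the measurable functions $\Delta_i$ are bounded away from $0$ and $\infty$.

Indeed, this is a convex program with finitely many constraints, and small constants satisfy them strictly. Lagrange duality [17, Sec. 8.6] therefore applies. For $c>0$, the minimum over $\Delta$ of $c\Delta-\frac12\log(2\pi e\Delta)$ is $\frac12\log(c/\pi)$, attained at $\Delta=1/(2c)$. Truncating this minimizer and using monotone convergence identifies the dual with (10). The value is finite: when $a_i\ne0$, the bound $V(t)\ge V(0)e^{-2\sqrt b|t|}$ and Jensen's inequality give $\mathbb E|\log v_i|<\infty$.

### 2) Achievability

Take a feasible profile in (21), use the channel (12), and put $E=(U_i-X_i)_{i\le L}$. By (1), $\nabla^2\log p\succeq-\mathbf K^{-1}$. Since $\mathbb E[E|X]=0$,
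$$
h(X+E)\le-\mathbb E\log p(X+E)\le h(X)+\tfrac12\mathbb E[E^T\mathbf K^{-1}E]=h(X)+O(\xi).
$$
It follows that
$$
I(X;U)\le h(X)-\tfrac12\sum_i\mathbb E\log(2\pi e\,\xi\Delta_i)+O(\xi).
$$
Clearly $\mathrm{mmse}(X_i|U)\le\xi D_i$.

Given $X$, the variable $\zeta=a^TE$ is centered Gaussian with variance $\xi\sum_ia_i^2\Delta_i(X_i)$, which is uniformly $O(\xi)$. By (2) and (3),
$$
\varepsilon(U)\le\mathbb E\,\mathrm{KL}(P_T\|P_{T+\zeta})\le\tfrac12\mathbb E\big[V(T)\zeta^2e^{2\sqrt b|\zeta|}\big]\le\big(1+O(\sqrt\xi)\big)\,\xi\epsilon.
$$
Shrinking the profile by a factor $1-O(\sqrt\xi)$ restores the semantic constraint at a vanishing cost in rate. Taking the infimum in (21) proves the upper bound in (11) for $R_{\rm in}$, and hence for $R$.

### 3) Converse for $R_{\rm in}$

Let $U=U_\xi$ be feasible test channels of finite rate. Then $\mathrm{mmse}(X_i|U)\to0$ for every $i$. This follows from the constraints if all $D_i$ are finite, and from Lemma 1 if $\mathbf K$ is diagonal.

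Fix $\delta\in(0,1]$, and put $J_i=\lfloor X_i/\delta\rfloor$ and $J=(J_1,\dots,J_L)$. Because $X_i$ has a density, the integer $J_i-\lfloor\mathbb E[X_i|U]/\delta\rfloor$ tends to zero in probability. It is bounded in $L^2$, so it tends to zero in $L^1$, and its entropy tends to zero. Thus $H(J|U)\to0$.

Let $\nu_i$ be the law of $X_i$ given $(Q,U_i,J_i)$, and let $\Gamma_i$ be its variance. Then
$$
h(X|U)=H(J|U)+h(X|U,J)\le o(1)+\tfrac12\sum_i\mathbb E\log(2\pi e\Gamma_i). \tag{22}
$$
We now bound the distortions from below in terms of the $\Gamma_i$.

*Variances in a cell.* Let $\nu$ be the law of $X$ given $(U,J)$, and let $p_i$ be the density of $X_i$. The product form of the test channel implies that $\nu$ has density proportional to $p(x)/\prod_ip_i(x_i)$ with respect to $\bigotimes_i\nu_i$. The logarithm of this ratio has gradient $O(1+|x|)$.

On the cell that contains $X$, we therefore have $\nu\ge e^{-c_1\delta(1+|X|)}\bigotimes_i\nu_i$, where $c_1$ depends only on the source. A variance is a minimum of second moments, so for every vector $w$,
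$$
\mathrm{Var}_\nu(w^TX)\ge e^{-c_1\delta(1+|X|)}\sum_iw_i^2\Gamma_i. \tag{23}
$$

*Semantic loss in a cell.* Put $c_2=2\sqrt b\,\|a\|_1\delta$ and $\bar P=\mathbb E_\nu P_T$. By (2), both $P_t(s)$ and $V(t)$ vary by a factor of at most $e^{c_2}$ over the cell. For $0\le z\le e^{c_2}$ we have $z\log z-z+1\ge\frac12e^{-c_2}(z-1)^2$. This and the Cauchy–Schwarz inequality give
$$
\mathrm{KL}(P_t\|\bar P)\ge\tfrac12e^{-c_2}\chi^2(P_t\|\bar P)\ge\tfrac12e^{-c_2}\,\frac{(m(t)-\mathbb E_\nu m(T))^2}{\mathrm{Var}_{\bar P}(S)}.
$$
For any value $t_0$ of $a^Tx$ on the cell,
$$
\mathrm{Var}_{\bar P}(S)\le e^{c_2}V(t_0),\qquad \mathrm{Var}_\nu\,m(T)\ge e^{-2c_2}V(t_0)^2\,\mathrm{Var}_\nu T.
$$
Hence
$$
\mathbb E_\nu\mathrm{KL}(P_T\|\bar P)\ge\tfrac12e^{-4c_2}V(t_0)\,\mathrm{Var}_\nu T. \tag{24}
$$

*Combining the estimates.* Since $J$ is a function of $X$, we have $I(S;X|U,J)\le\varepsilon(U)$. Also $\mathrm{mmse}(X_i|U,J)\le\mathrm{mmse}(X_i|U)$. Let $\kappa_\delta(x)=e^{-c\delta(1+|x|)}$, where $c$ is large enough and depends only on the source. Then (23) and (24) give
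$$
\mathbb E[\kappa_\delta(X)\Gamma_i]\le\xi D_i,\qquad \sum_i\mathbb E\big[\kappa_\delta(X)\tfrac12a_i^2V(T)\,\Gamma_i\big]\le\xi\epsilon.
$$

Fix multipliers for which the objective in (10) is finite, and define
$$
\alpha_{i,\delta}(x_i)=\mathbb E\big[\kappa_\delta(X)\big(\mu_i+\tfrac12\lambda a_i^2V(T)\big)\,\big|\,X_i=x_i\big].
$$
Because the agents encode separately, $\Gamma_i$ is independent of $X$ given $X_i$. Therefore
$$
\sum_i\mathbb E[\alpha_{i,\delta}(X_i)\Gamma_i]\le\xi\Big(\lambda\epsilon+\sum_i\mu_iD_i\Big).
$$
Insert the inequality $\frac12\log(2\pi e\Gamma)\le\alpha\Gamma/\xi-\frac12\log\frac{\alpha}{\pi\xi}$ into (22). This yields
$$
I(X;U)\ge h(X)+\frac L2\log\frac1\xi+\frac12\sum_i\mathbb E\log\frac{\alpha_{i,\delta}(X_i)}\pi-\lambda\epsilon-\sum_i\mu_iD_i-o(1).
$$

Let $\xi\downarrow0$, and then $\delta\downarrow0$. We have $\alpha_{i,\delta}\uparrow\mu_i+\lambda v_i$, and $\mathbb E\log\alpha_{i,1}>-\infty$ by Jensen's inequality and (2). Monotone convergence, followed by the supremum over the multipliers, proves the lower bound in (11) for $R_{\rm in}$.

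### 4) Converse for $R$

If all $D_i$ are finite, apply Theorem 1 with $\mathbf\Sigma=\lambda_{\min}(\mathbf K)\mathbf I$. At distortions $\xi D$ we have $\eta_{\mathbf\Sigma}=O(\xi)$, and $R_{\rm in}-R_{\rm SLB}=O(1)$ by step 2. If $\mathbf K$ is diagonal, the first inequality of (17) gives $R\ge R_{\rm in}-\xi\epsilon$ directly. In both cases $R_{\rm in}-R=O(\xi)$, which completes the proof. ∎

## References

[1] Y. Shi, S. Shao, Y. Wu, J. Chen, and W. Zhang, "Semantic-aware multi-terminal coding for Gaussian mixture sources," arXiv:2303.06391, 2023.

[2] J. Liu, S. Shao, W. Zhang, and H. V. Poor, "An indirect rate-distortion characterization for semantic sources: General model and the case of Gaussian observation," *IEEE Trans. Commun.*, 2022.

[3] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, 2014; arXiv:1110.3069.

[4] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, G. Longo, Ed. Springer, 1978.

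[5] S.-Y. Tung, "Multiterminal source coding," Ph.D. dissertation, Cornell University, 1978.

[6] R. Zamir and T. Berger, "Multiterminal source coding with high resolution," *IEEE Trans. Inf. Theory*, 1999.

[7] J. Wang, J. Chen, and X. Wu, "On the sum rate of Gaussian multiterminal source coding: New proofs and results," *IEEE Trans. Inf. Theory*, 2010.

[8] J. Chen, H. Sun, and Y. Xu, "Rate region of two-terminal source coding at low distortions," arXiv:2612.09050, 2026.

[9] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, 2008.

[10] W. Wang and D. Gündüz, "Rate-distortion theory of Gaussian mixtures via posterior label sampling," arXiv:2610.15549, 2026.

[11] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[12] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

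[13] T. A. Courtade, "Outer bounds for multiterminal source coding via a strong data processing inequality," arXiv:1302.3492, 2013.

[14] T. Linder and R. Zamir, "High-resolution source coding for non-difference distortion measures: The rate-distortion function," *IEEE Trans. Inf. Theory*, 1999.

[15] T. Linder, R. Zamir, and K. Zeger, "On source coding with side-information-dependent distortion measures," *IEEE Trans. Inf. Theory*, 2000.

[16] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[17] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.
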